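\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}

\begin{document}

\title{OPTIMAL SOJOURN TIME TAILS IN SYMMETRIC $M/M/1$ QUEUES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the $M/M/1$ queue at a fixed load $\rho<1$ under the symmetric disciplines of Kelly, and ask whether any of them has a lighter sojourn time tail than processor sharing. No such discipline improves, for all large $t$, either the decay rate for a job of size $x$ or the coefficient of $t^{1/3}$ in the Pollaczek--Flatto formula. Both can be improved at a prescribed large deadline $t$, the former when $x$ is large. We find the best improvement to leading order. The term $\pi^2/(\sqrt\rho\,x^2)$ in the decay rate becomes $(\log x)^2/(\sqrt\rho\,x^2)$, as $t\to\infty$ and then $x\to\infty$, and the $t^{1/3}$ term becomes $(\pi/4)^{2/3}\rho^{1/6}t^{1/3}(\log t)^{2/3}$.
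\end{abstract}

\section{Introduction}

Processor sharing (PS) is valued for two properties. With Poisson arrivals, its stationary queue length depends on the service distribution only through the mean, and a job of size $x$ spends on average the time $x/(1-\rho)$ in the system. Neither property singles out PS. Kelly \cite[Section 3.3]{KE} showed that both hold for all \emph{symmetric} disciplines, an infinite-dimensional family that also contains preemptive last-in first-out (LIFO). To choose within this family one must look at finer features, such as the probability of missing a deadline.

For the $M/M/1$-PS model this probability is well understood. We take the service rate to be one and the arrival rate to be $\rho<1$. We write $\V$ for the stationary sojourn time and $\V(x)$ for that of a job of size $x$. Coffman, Muntz and Trotter \cite{COF} computed the Laplace transform of $\V_{\rm PS}(x)$, and Egorova and Zwart \cite{EZ} showed that its tail is exponential. Zhen and Knessl \cite{ZK} studied the exponent
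\begin{equation}\label{rdef}
r_*(x)=\lim_{t\to\infty}t^{-1}\log\Pr[\V_{\rm PS}(x)>t]
\end{equation}
as the dominant pole of the transform, and found that
\begin{equation}\label{rlarge}
r_*(x)=-A-\frac{\pi^2}{\sqrt\rho\,x^2}+O(x^{-3}),\quad x\to\infty,\qquad A=(1-\sqrt\rho)^2.
\end{equation}
They also showed that, on averaging over $x$, the second term produces the stretched exponential factor in
\begin{equation}\label{flatto}
\Pr[\V_{\rm PS}>t]\sim Ct^{-5/6}e^{-At-Bt^{1/3}},\qquad B=3\left(\frac\pi2\right)^{2/3}\rho^{1/6}.
\end{equation}
This formula is due to Pollaczek \cite{PO} and Flatto \cite{FL} for service in random order, and it carries over to PS by an identity of Cohen \cite{COH}.

The constant $A$ is the decay rate of the busy period, and hence of both $\V$ and $\V(x)$ under preemptive LIFO. Thus the terms $\pi^2/(\sqrt\rho\,x^2)$ and $Bt^{1/3}$ measure what PS gains over another symmetric discipline. In this paper we ask whether this is the largest gain that the family allows.

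The answer depends on whether the deadline is known in advance. No fixed symmetric discipline improves $r_*(x)$, for any $x$, or $B$, at all large times. A discipline chosen for one large $t$ can improve $B$, and can improve $r_*(x)$ if $x$ is large. We determine the optimal gain to leading order. It exceeds that of PS by an unbounded logarithmic factor, and it is approached by an explicit rule that alternates between two groups of customers.

We mention some related work. The closest that we know of is by Avi-Itzhak and Halfin \cite{AH1}, \cite{AH2}, who compared sojourn time variances for particular time sharing schemes with the equilibrium properties of symmetric queues. Queue lengths under a general symmetric discipline are discussed by Kella, Zwart and Boxma \cite{KZB} in the transient case, and by Zwart \cite{ZW} in heavy traffic. For PS itself, Mandjes and Zwart \cite{MZ} obtained the analogue of $A$ for light-tailed $GI/G/1$ queues, and expansions for the $M/G/1$ model are given in \cite{ZK2}. Tail optimality without the symmetry constraint is studied by Wierman and Zwart \cite{WZ} and by Yu and Scully \cite{YS}. For light tails it leads to first-in first-out and its variants, which have neither of the two properties above. To our knowledge, tails have not previously been optimized over the symmetric family.

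The results are stated in section 2, as Theorems \ref{th1} and \ref{th2}. They are proved in sections 3 and 4, and section 5 contains a short discussion.

\section{Summary of results}

A symmetric discipline is an array $\gamma=(\gamma(n,i))_{1\le i\le n<\infty}$ whose rows are probability vectors. When $n$ customers are present they occupy positions $1,\dots,n$, and position $i$ is served at rate $\gamma(n,i)$. An arrival that finds $n-1$ customers takes position $i$ with probability $\gamma(n,i)$, and the customers in positions $i,\dots,n-1$ move up by one. After a departure the gap is closed. PS is the case $\gamma(n,i)=1/n$, and preemptive LIFO is the case $\gamma(n,n)=1$. We assume no regularity of $\gamma$.

Throughout, $0<\rho<1$ is fixed. We denote the sojourn times under $\gamma$ by $\V_\gamma(x)$ and $\V_\gamma$. The PS exponent (\ref{rdef}) will be used in the following form. For $\theta>A$ let
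\begin{equation}\label{xi}
\xi(\theta)=\int_{-q_*}^{q_*}\frac{dq}{\Delta(q)},\qquad
\Delta(q)=\theta-A+2\sqrt\rho\,(\cosh q-1),\qquad q_*=\tfrac12\log\frac1\rho .
\end{equation}
Then $\xi$ is a decreasing bijection from $(A,\infty)$ to $(0,\infty)$, and we check in section 3 that
\begin{equation}\label{rxi}
r_*(x)=-\xi^{-1}(x).
\end{equation}
In particular $r_*$ is continuous and strictly increasing. Formula (\ref{rxi}) covers both the trigonometric and the hyperbolic range in \cite{ZK}.

For a fixed discipline we have the following bounds.

\begin{theorem}\label{th1}
Let $\gamma$ be any symmetric discipline.
\begin{enumerate}
\item For every $x>0$,
\begin{equation}\label{t11}
\limsup_{t\to\infty}\,t^{-1}\log\Pr[\V_\gamma(x)>t]\ge r_*(x).
\end{equation}
More precisely, let $0<y<x$ and let $\mathcal T$ be the set of $t$ for which $\Pr[\V_\gamma(x)>t]\le e^{r_*(y)t}$. Then
\begin{equation}\label{t12}
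\limsup_{T\to\infty}\frac1{\log T}\int_{\mathcal T\cap[1,T]}\frac{dt}t\le\frac yx .
\end{equation}
\item Define $B_\gamma(t)$ by $\Pr[\V_\gamma>t]=\exp\{-At-B_\gamma(t)t^{1/3}\}$. Then
\begin{equation}\label{t13}
\limsup_{T\to\infty}\frac1{\log T}\int_1^TB_\gamma(t)\frac{dt}t\le B,
\end{equation}
and so $\liminf_{t\to\infty}B_\gamma(t)\le B$.
\end{enumerate}
\end{theorem}

By (\ref{rdef}) and (\ref{flatto}), PS gives equality in (\ref{t11}) and (\ref{t13}). When the discipline may depend on the deadline, we set
$$P^\sharp(t|x)=\inf_\gamma\Pr[\V_\gamma(x)>t],\qquad P^\sharp(t)=\inf_\gamma\Pr[\V_\gamma>t],$$
where the infima are over all symmetric disciplines.

\begin{theorem}\label{th2}
The optimal tail probabilities have the following behavior.
\begin{enumerate}
\item For every $\epsilon>0$ there is an $x_0=x_0(\rho,\epsilon)$ such that, for each $x\ge x_0$ and all sufficiently large $t$,
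\begin{equation}\label{t21}
-A-(1+\epsilon)\frac{(\log x)^2}{\sqrt\rho\,x^2}\le\frac{\log P^\sharp(t|x)}t\le-A-(1-\epsilon)\frac{(\log x)^2}{\sqrt\rho\,x^2}.
\end{equation}
\item As $t\to\infty$,
\begin{equation}\label{t22}
\log P^\sharp(t)=-At-(1+o(1))\left(\frac\pi4\right)^{2/3}\rho^{1/6}\,t^{1/3}(\log t)^{2/3}.
\end{equation}
\item For each $\epsilon>0$ and $x\ge x_0(\rho,\epsilon)$, a single discipline achieves the upper bound in (\ref{t21}) along a sequence of times tending to infinity. There is also a single discipline that achieves (\ref{t22}) along such a sequence.
\end{enumerate}
\end{theorem}

Comparing (\ref{t21}) with (\ref{rlarge}), we see that knowledge of the deadline replaces $\pi$ by $\log x$. Case 3 shows that Theorem \ref{th1} cannot be made pointwise in $t$. The $\limsup$ in (\ref{t11}) cannot be changed to $\liminf$ when $x$ is large, and $B_\gamma(t)$ can be unbounded.

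\section{Derivations for a fixed discipline}

We follow a tagged customer and let it remain in the system forever. Let $Z_t=(N_t,I_t)$, where the \emph{level} $N_t$ is the number of customers, including the tagged one, and $I_t$ is the tagged customer's position. For $n\ge2$ define an $(n-1)\times n$ matrix $K_n$ by
$$K_n(i,i+1)=\sum_{l\le i}\gamma(n,l),\qquad K_n(i,i)=\sum_{l>i}\gamma(n,l),$$
with all other entries zero. Then
\begin{equation}\label{sums}
\sum_jK_n(i,j)=1,\qquad\sum_iK_n(i,j)=1-\gamma(n,j).
\end{equation}
The chain $Z$ jumps from $(n-1,i)$ to $(n,j)$ at rate $\rho K_n(i,j)$, and back at rate $K_n(i,j)$. We call such a pair of states an edge of weight $K_n(i,j)$. The chain need not be irreducible, but it is reversible with respect to the probability law $\Pi(n,i)=(1-\rho)^2\rho^{n-1}$.

The service attained by time $t$ is $S(t)=\int_0^t\gamma(Z_s)\,ds$. An arriving customer starts at $z=(n,i)$ with probability $(1-\rho)\rho^{n-1}\gamma(z)=\Pi(z)\gamma(z)/(1-\rho)$. Dropping the subscript $\gamma$, we thus have
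\begin{equation}\label{palm}
\begin{split}
(1-\rho)\Pr[\V(x)>t]&=\E_\Pi[\gamma(Z_0);\,S(t)<x],\\
(1-\rho)\Pr[\V>t]&=\E_\Pi[\gamma(Z_0)e^{-S(t)}].
\end{split}
\end{equation}
By reversibility, $\gamma(Z_0)$ may be replaced by $\gamma(Z_t)$.

For $\beta\ge0$ we set
$$\alpha=1-\sqrt\rho+\sqrt\rho\,\beta,\qquad u_t(z)=\Pi(z)^{1/2}e^{At}\,\E_z e^{-\alpha S(t)}.$$
By the Feynman--Kac formula and (\ref{sums}), $\partial_tu_t=-\sqrt\rho\,\mathcal Hu_t$. Here $\mathcal H$ is the bounded symmetric operator on $\ell^2$ with diagonal entries $2-\gamma(z)+\beta\gamma(z)$ and entries $-K_n(i,j)$ on the edges. Its quadratic form is
\begin{equation}\label{form}
\langle f,\mathcal Hf\rangle=\sum_{n,i,j}K_n(i,j)\,[f(n,j)-f(n-1,i)]^2+\beta\sum_z\gamma(z)f(z)^2 .
\end{equation}
Hence $\|u_t\|$ is nonincreasing, and $\|u_0\|=1$. Taking $\beta=0$ gives
\begin{equation}\label{apriori}
\PP_\Pi[S(t)<x]\le e^{x-At}.
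\end{equation}
Taking $\beta=1$ shows that $G(t)=e^{At}\E_\Pi e^{-S(t)}=\|u_{t/2}\|^2$ is nonincreasing. By (\ref{palm}) we have $(1-\rho)\Pr[\V>t]=-\frac d{dt}[e^{-At}G(t)]$, and
\begin{equation}\label{G}
Ae^{-At}G(t)\le(1-\rho)\Pr[\V>t]\le e^{-At}G(t).
\end{equation}
By (\ref{apriori}), $S(t)\to\infty$, so $(x-S(t))^+=\int_t^\infty\gamma(Z_s)1\{S(s)<x\}\,ds$. We take expectations and split the integral at $t^2$ to get, for $t\ge1$,
\begin{equation}\label{stop}
\begin{split}
\E_\Pi(x-S(t))^+&=(1-\rho)\int_t^\infty\Pr[\V(x)>s]\,ds\\
&\le t^2\Pr[\V(x)>t]+A^{-1}e^{x-At^2}.
\end{split}
\end{equation}

Next we reduce the array $\gamma$ to a single sequence. Fix an integer $k\ge1$, let $\nu_k$ be uniform on $\{1,\dots,k\}$, and let $\nu_n=\nu_{n-1}K_n$ for $n>k$. This is the law of the tagged position if only arrivals occur. Let $h_n$ be the Shannon entropy of $\nu_n$ minus that of $\nu_{n-1}$. From $\log a\ge1-1/a$ and (\ref{sums}) we get
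\begin{equation}\label{h}
h_n=\sum_{i,j}\nu_{n-1}(i)K_n(i,j)\log\frac{\nu_{n-1}(i)}{\nu_n(j)}\ \ge\ \sum_j\nu_n(j)\gamma(n,j)\ \ge\ 0 .
\end{equation}
Since the entropy of $\nu_n$ is at most $\log n$, we also have
\begin{equation}\label{budget}
\sum_{k<l\le n}h_l\le\log(n/k).
\end{equation}
Thus serving the tagged customer raises the entropy of its position, and the total rise is bounded independently of $\gamma$. The following lemma turns this into lower bounds on the tails. Its proof uses an exponential change of measure around critical load, as did Mandjes and Zwart \cite{MZ} for PS. Here the tilt depends on the level, and the moves of the position are changed as well. We write
$$v(q)=2\sqrt\rho\,\sinh q,\qquad\ell(q)=2\sqrt\rho\,(q\sinh q-\cosh q+1),$$
and note that $\ell(q)\ge\sqrt\rho\,q^2$, with asymptotic equality as $q\to0$.

\begin{lemma}\label{lower}
Suppose that for each large $t$ we are given integers $1\le k<m<L=O(t)$ and uniformly bounded positive numbers $q_m,\dots,q_L$. Put $v_n=v(q_n)$ and $\underline q=\min q_n$, and assume that, as $t\to\infty$,
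\begin{equation}\label{hyp}
\eta:=\max_n\left|\frac1{q_{n+1}}-\frac1{q_n}\right|\to0,\qquad
\frac L{t^2\underline q^3}\to0,\qquad
\frac2t\sum_{n=m}^L\frac1{v_n}\to\kappa\in(1,2).
\end{equation}
Define
$$\Lambda=2q_*m+2\sum_{n=m}^L\frac{\ell(q_n)}{v_n},\qquad U=2\sum_{n=m}^L\frac{h_n}{v_n}.$$
Given $\epsilon>0$ and $0<x'<x$, there are $C$ and $t_0$, independent of $\gamma$, such that for $t\ge t_0$
\begin{align}
\log\Pr[\V>t]&\ge-At-(1+\epsilon)(\Lambda+\sqrt\rho\,U)-C(q_m^{-1}+\log t),\label{la}\\
\log\Pr[\V(x)>t]&\ge-A\kappa t-\Lambda-\epsilon t\qquad\text{whenever }U\le x'.\label{lb}
\end{align}
\end{lemma}

\noindent\emph{Proof.} We define a new law $\Q$ for $Z$. The level starts at $m$. It moves up at rate $\lambda_n=\sqrt\rho\,e^{q_n}$ and down at rate $\mu_n=\sqrt\rho\,e^{-q_n}$, except that $\mu_m=0$. It is stopped at the time $\tau$ when it reaches $L$. The position starts with law $\nu_m$ and moves by $K_n$ at an upward step to level $n$. At a downward step from $(n,j)$ it moves to $i$ with probability $\nu_{n-1}(i)K_n(i,j)/\nu_n(j)$. The law of the level does not depend on $\gamma$. Given the whole path of the level, the position has law $\nu_n$ whenever the level is $n$.

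We first estimate $\tau$. Let $w_n$ be the mean time spent at level $n$ before $\tau$, so that $w_L=0$. Counting crossings gives
\begin{equation}\label{flux}
\lambda_nw_n-\mu_{n+1}w_{n+1}=1,\qquad m\le n<L.
\end{equation}
With $p_n=1/(e^{2q_n}-1)$ we have $\lambda_n/v_n=1+p_n$, $\mu_{n+1}/v_{n+1}=p_{n+1}$ and $|p_{n+1}-p_n|\le\eta$. Backward induction in (\ref{flux}) then gives
\begin{equation}\label{occ}
w_n\le\frac1{(1-\eta)v_n}.
\end{equation}
Dividing (\ref{flux}) by $v_n$ and summing, we get
$$\sum_{n=m}^{L-1}\frac1{v_n}=(1+p_m)w_m+\sum_{n=m+1}^{L-1}w_n\left[1+\mu_n\left(\frac1{v_n}-\frac1{v_{n-1}}\right)\right].$$
The brackets are $1+O(\eta)$. Also $p_mw_m=O(\underline q^{-2})$, which is $o(t)$ by the last two conditions in (\ref{hyp}). Hence $\E_\Q\tau\sim\kappa t/2$. Now $\tau$ is the sum of the independent passage times from $n$ to $n+1$. Each is stochastically at most the passage time for the walk with constant rates $\sqrt\rho\,e^{\pm\underline q}$, whose second moment is $O(\underline q^{-3})$. So $\tau$ has variance $O(L\underline q^{-3})=o(t^2)$. The same holds for the integral over $[0,\tau]$ of any uniformly bounded function of the level.

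On the stopped paths charged by $\Q$, comparison of the jump rates gives
\begin{equation}\label{lr}
\frac{d\PP_\Pi}{d\Q}=\frac{(1-\rho)^2\rho^{(L+m)/2-1}}{\nu_m(I_0)}\exp\{-A\tau+S(\tau)-D-R\}.
\end{equation}
Here $D$ is the sum of $\log[\nu_{n-1}(i)/\nu_n(j)]$ over the downward steps $(n,j)\to(n-1,i)$, and
$$R=\int_0^\tau q_{N_{s-}}dN_s-\int_0^\tau(\lambda_{N_s}+\mu_{N_s}-2\sqrt\rho)\,ds=M+\int_0^\tau c_{N_s}\,ds .$$
In the last expression $M$ is the compensated jump integral, $c_n=\ell(q_n)$ for $n>m$, and $0\le c_m=O(1)$. By (\ref{occ}),
\begin{equation}\label{R}
\begin{split}
\E_\Q M^2&=\sum q_n^2(\lambda_n+\mu_n)w_n=O(\Lambda),\\
\E_\Q\int_0^\tau c_{N_s}ds&\le\frac1{1-\eta}\sum\frac{\ell(q_n)}{v_n}+O(q_m^{-1}).
\end{split}
\end{equation}
By (\ref{h}), $\E_\Q D=\sum\mu_nw_nh_n$ and $\E_\Q S(\tau)\le\sum w_nh_n$. Moreover $\E_\Q e^{-D}\le1$. Indeed, the factor $e^{-D}$ turns each downward transition probability into $K_n(i,j)$, whose sum over $i$ is at most one. The negative part of $D$ therefore has mean at most one, and
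\begin{equation}\label{D}
\E_\Q D^+\le1+\frac{\sqrt\rho\,U}{2(1-\eta)},\qquad\E_\Q S(\tau)\le\frac U{2(1-\eta)}.
\end{equation}

Now let $\mathcal F$ be a set of stopped paths on which $t/2\le\tau\le t$ and $D+R\le Y$, where $Y$ is nonrandom. Suppose that $\Q(\mathcal F)$ is bounded away from zero. We divide $[t/2,t]$ into at most $t^2$ intervals of length at most $1/t$. For one of them, with right endpoint $s$, the part $\mathcal F'$ of $\mathcal F$ on which $\tau$ lies in that interval has $\Q(\mathcal F')\ge\Q(\mathcal F)/t^2$. The original chain makes no jump in $(\tau,s]$ with conditional probability at least $e^{-2/t}$, and $S(s)\le S(\tau)+1/t$. So (\ref{lr}) gives
$$\E_\Pi[e^{-S(s)};\,\mathcal F',\,N_s=L]\ge c\,t^{-2}\rho^{(L+m)/2}e^{-As-Y},$$
with $c>0$ independent of $t$ and $\gamma$. Let $\phi\ge0$ be a function with $\phi(S(s))\ge e^{-S(s)}$ on $\mathcal F'$. Reversibility and the Cauchy--Schwarz inequality yield
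\begin{equation}\label{cs}
\begin{split}
\E_\Pi[\phi(S(s))\,\phi(S(2s)-S(s))]&=\sum_z\Pi(z)\,[\E_z\phi(S(s))]^2\\
&\ge\frac{\left(\E_\Pi[\phi(S(s));\,N_s=L]\right)^2}{L\rho^{L-1}}\\
&\ge c'\,t^{-5}\rho^me^{-2As-2Y}.
\end{split}
\end{equation}

To obtain (\ref{la}) we put $X=D^++|M|+\int_0^\tau c_{N_s}ds$ and $Y=(1+\epsilon/2)\E_\Q X$. We take $\mathcal F=\{t/2\le\tau\le t,\ X\le Y\}$. Markov's inequality and the concentration of $\tau$ show that $\Q(\mathcal F)$ is bounded below. With $\phi(u)=e^{-u}$, (\ref{cs}) gives $G(t)\ge G(2s)\ge c't^{-5}\rho^me^{-2Y}$. Then (\ref{la}) follows from (\ref{G}), (\ref{R}) and (\ref{D}).

To obtain (\ref{lb}) we choose $x'<x_1<x_2<x$ and a small $\delta>0$. We take $Y=\sum\ell(q_n)/v_n+\delta t$ and
$$\mathcal F=\{|\tau-\kappa t/2|\le\delta t,\ \ D+R\le Y,\ \ S(\tau)\le x_1/2\}.$$
Since $\Lambda=O(t)$ and $U\le x'$, the first two conditions hold with probability tending to one. By (\ref{D}), the third holds with probability at least $1-x'/x_1-o(1)$. With $\phi$ the indicator of $[0,x_2/2]$, (\ref{cs}) gives
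$$\log\PP_\Pi[S(t)\le x_2]\ge-A\kappa t-\Lambda-4\delta t-O(\log t).$$
Then (\ref{lb}) follows from (\ref{stop}). \hfill$\Box$

\medskip
We now prove case 1 of Theorem \ref{th1}. Fix $\theta>A$, $\kappa\in(1,2)$ and $\delta\in(0,q_*)$. With $\Delta$ as in (\ref{xi}), let
$$\zeta(q)=\frac c{\Delta(q)},\quad\delta\le q\le q_*,\qquad\text{where}\quad2c\int_\delta^{q_*}\frac{dq}{\Delta(q)^2}=\kappa .$$
Since $\Delta'=v$, we have $\zeta'=-cv/\Delta^2<0$. We take $k=1$, $m=\lceil t\zeta(q_*)\rceil$ and $L=\lfloor t\zeta(\delta)\rfloor$, and define $q_n$ by $\zeta(q_n)=n/t$. Then (\ref{hyp}) holds. Using $\ell=qv-\Delta+\theta-A$, we find that
$$A\kappa+\frac\Lambda t\to\theta\kappa+2q_*\zeta(q_*)-2\int_\delta^{q_*}(q\zeta)'\,dq=\theta\kappa+2\delta\zeta(\delta).$$
This tends to $\theta$ as $\kappa\downarrow1$ and $\delta\downarrow0$. So, given $\theta'>\theta$, we may choose $\kappa$ and $\delta$ so that for each $x'<x$ and all large $t$
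\begin{equation}\label{imp}
U(t)\le x'\quad\Longrightarrow\quad\Pr[\V(x)>t]>e^{-\theta't}.
\end{equation}
Here $U(t)=\sum_nh_nF(n/t)$, where $F(\zeta(q))=2/v(q)$ and $F=0$ outside the range of $\zeta$. We have
$$\int_0^\infty F(\zeta)\frac{d\zeta}\zeta=2\int_\delta^{q_*}\frac{dq}{\Delta(q)}\le\xi(\theta).$$
Because $k=1$, the $h_n$ do not depend on $t$. Integrating term by term and using (\ref{budget}), we obtain
\begin{equation}\label{avg}
\int_{t_0}^TU(t)\frac{dt}t\le\xi(\theta)\sum_{1<n\le T\zeta(\delta)}h_n\le\xi(\theta)\log(T\zeta(\delta)).
\end{equation}

At this point we can verify (\ref{rxi}). For PS each $\nu_n$ is uniform and $h_n=\log[n/(n-1)]$, so $\lim U(t)\le\xi(\theta)$. By (\ref{imp}), $r_*(x)\ge-\theta$ if $\xi(\theta)<x$. If instead $\xi(\theta)>x$, we solve $q'(u)=\Delta(q(u))$ with $q(0)=-q_*$, and put $W=e^q/\sqrt\rho$. Then $W(0)=1$, $W<1/\rho$ on $[0,x]$, and $W'/W=\theta+\rho(W-1)+W^{-1}-1$. Applying the PS generator shows that
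$$W(x-S(t))^{N_t-1}\exp\left\{\theta t+\int_0^{x-S(t)}[\theta+\rho(W(u)-1)]\,du\right\},$$
stopped at $\V(x)$, is a positive local martingale. Its initial mean is finite, so $\E e^{\theta\V_{\rm PS}(x)}<\infty$ and $r_*(x)\le-\theta$. This proves (\ref{rxi}).

We return to a general $\gamma$ and take $y<\xi(\theta)<x'<x$. Then $\theta'=-r_*(y)$ exceeds $\theta$. By (\ref{imp}), every large $t\in\mathcal T$ has $U(t)>x'$. By (\ref{avg}), the left side of (\ref{t12}) is at most $\xi(\theta)/x'$. Letting $\xi(\theta)\downarrow y$ and $x'\uparrow x$ gives (\ref{t12}). The complement of $\mathcal T$ is therefore unbounded, and letting $y\uparrow x$ gives (\ref{t11}).

Finally we prove case 2. For $0<\zeta<b$ let $q(\zeta)=(1/\zeta-1/b)^{1/2}$. The substitution $\zeta=b\sin^2\varphi$ gives
\begin{equation}\label{ints}
\int_0^bq\,d\zeta=\frac\pi2\sqrt b,\qquad\int_0^b\frac{d\zeta}{\zeta q}=\pi\sqrt b,\qquad\int_0^b\frac{d\zeta}q=\frac\pi2b^{3/2}.
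\end{equation}
We take $b$ slightly larger than $b_0=(2\sqrt\rho/\pi)^{2/3}$, and then $b'<b$ such that $\kappa=\rho^{-1/2}\int_0^{b'}d\zeta/q$ lies in $(1,2)$. We use Lemma \ref{lower} with
$$k=1,\qquad m=\lceil t^{1/4}\rceil,\qquad L=\lfloor b't^{2/3}\rfloor,\qquad q_n=t^{-1/3}q(nt^{-2/3}).$$
Here $\eta$ and $\max q_n$ are $O(m^{-1/2})$, and $\underline q$ is of order $t^{-1/3}$, so (\ref{hyp}) holds. Also $q_m^{-1}=O(t^{1/8})$. Since $2\ell(q_n)/v_n\sim q_n$ and $v_n\ge2\sqrt\rho\,q_n$, we have
$$t^{-1/3}\Lambda\le\frac\pi2\sqrt b+o(1),\qquad
t^{-1/3}\sqrt\rho\,U\le\sum_{1<n\le b't^{2/3}}\frac{h_n}{q(nt^{-2/3})}.$$
By (\ref{ints}) and (\ref{budget}), the integral of the last sum against $dt/t$ up to $T$ is at most $\frac32\pi\sqrt b\,\log(b'T^{2/3})\sim\pi\sqrt b\,\log T$. Bounded ranges of $t$ do not matter, as $\Pr[\V>t]\ge e^{-t}$. So by (\ref{la}) the left side of (\ref{t13}) is at most $\frac32(1+\epsilon)\pi\sqrt b$. We let $\epsilon\downarrow0$ and $b\downarrow b_0$, and note that $\frac32\pi\sqrt{b_0}=B$.

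\section{Derivations for a prescribed deadline}

First we prove the lower bounds in Theorem \ref{th2}. Averaging over $t$ is no longer possible, and we instead start the sequence $\nu_n$ at a large level $k$. In this section $\epsilon\in(0,1/2]$ is an arbitrarily small parameter, and constant multiples of it are absorbed at the end.

For (\ref{t21}) we take $q_n=q$ constant, with $v=v(q)=2(1+\epsilon)(\log x)/x$. We set $k=\lceil t/x^2\rceil$, $m=k+1$ and $L=m+\lfloor\kappa vt/2\rfloor$, where $1<\kappa<2$. By (\ref{budget}), uniformly in $\gamma$,
$$U\le\frac2v\log\frac Lk\le\frac2v\log(1+vx^2)+o(1),\qquad t\to\infty .$$
The constant on the right is less than $x$ when $x$ is large. Using (\ref{lb}) and letting $\kappa\downarrow1$, we get
$$\liminf_{t\to\infty}t^{-1}\log P^\sharp(t|x)\ge-A-\ell(q)-2q_*x^{-2}.$$
Since $\ell(q)\sim v^2/(4\sqrt\rho)$ as $x\to\infty$, the lower bound in (\ref{t21}) follows.

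For (\ref{t22}) we introduce
$$\sigma=\sqrt\rho\,t,\qquad\chi=\tfrac13\log t,\qquad a_*=(6\chi\sigma^2/\pi^2)^{1/3}.$$
The correction term in (\ref{t22}) is then
\begin{equation}\label{Om}
\Omega=\left(\frac{3\pi\chi}4\right)^{2/3}\sigma^{1/3}=\frac{\pi^2a_*^2}{4\sigma}=\frac{\pi^2a_*^2}{12\sigma}+\frac{\sigma\chi}{a_*}.
\end{equation}
Let $\omega=\pi/[2(1+\epsilon)\sigma]$, and choose $b<1$ so that $\kappa=\frac2\pi(1+\epsilon)\arcsin b>1$. For $a\in[\epsilon a_*,a_*]$ we take
$$k=\lceil t^{1/3}\rceil,\qquad m=k+1,\qquad L=\lfloor ba\rfloor,\qquad q_n=\omega\sqrt{a^2-n^2}.$$
All the $q_n$ are of order $(\chi/t)^{1/3}$, and (\ref{hyp}) holds uniformly in $a$. So (\ref{la}) gives, uniformly in $a$ and $\gamma$,
$$-\log\Pr[\V>t]-At\le(1+\epsilon)\Phi(a)+o(\Omega),$$
where
$$\Phi(a)=\frac{\pi\omega a^2}4+\sum_{k<n<a}\frac{h_n}{\omega\sqrt{a^2-n^2}}.$$
We average $\Phi$ against the probability density $p(a)=a/(a_*\sqrt{a_*^2-a^2})$ on $(0,a_*)$. It gives mass $\sqrt{1-\epsilon^2}$ to $[\epsilon a_*,a_*]$, and
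$$\int_0^{a_*}a^2p(a)\,da=\frac23a_*^2,\qquad\int_n^{a_*}\frac{p(a)\,da}{\sqrt{a^2-n^2}}=\frac\pi{2a_*}.$$
The second integral does not depend on $n$, so the average involves $\gamma$ only through the sum in (\ref{budget}). As $\log(a_*/k)\sim\chi$, we obtain
$$\int_0^{a_*}\Phi(a)p(a)\,da\le\frac{\pi\omega a_*^2}6+\frac{\pi\log(a_*/k)}{2\omega a_*}\le(1+\epsilon+o(1))\,\Omega .$$
Since $\Phi\ge0$, some $a\in[\epsilon a_*,a_*]$ has $\Phi(a)\le(1+O(\epsilon))\Omega$. This proves the lower bound in (\ref{t22}).

Next we construct the disciplines that give the upper bounds. The data are integers $m<L$ and positive numbers $g(1),\dots,g(L)$. The aim is that a customer who arrived to a short queue should be served at the average rate $g(n)$ near level $n$. Let $\overline g$, $\underline g$ and $\Gamma$ be the maximum, the minimum and the sum of the $g(n)$, and assume that
\begin{equation}\label{c1}
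m\overline g\,e^\Gamma\le\epsilon .
\end{equation}
We put $J(n)=\lfloor\widetilde J(n)\rfloor$, where
$$\widetilde J(n)=n\quad(0\le n\le m),\qquad\widetilde J(n)=m\exp\sum_{l=m+1}^ng(l)\quad(m<n\le L).$$
Above $m$ the increments of $\widetilde J$ are at most $\epsilon\le1/2$. We call a level $n\le L$ \emph{red} if $J(n)=J(n-1)+1$, and \emph{blue} if $J(n)=J(n-1)$. The discipline is
\begin{equation}\label{design}
\gamma(n,\cdot)\ \text{is uniform on}\quad
\begin{cases}\{1,\dots,J(n)\},&n\text{ red},\\ \{J(n)+1,\dots,n\},&n\text{ blue}.\end{cases}
\end{equation}
The rows with $n>L$ are arbitrary. For $n\le m$ this is PS.

A state $(n,i)$ with $n\le L$ is called red if $i\le J(n)$, and blue otherwise. If level $n$ is blue, then $K_n(i,i)=1$ for $i\le J(n)$. If it is red, then $K_n(i,i+1)=1$ for $i\ge J(n)$. Hence no edge of positive weight joins a red state to a blue one.

\begin{lemma}\label{poinc}
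Assume (\ref{c1}), let $d_*=1/(m\underline g)$, and suppose that $2\beta\overline g\,d_*^2\le\epsilon$. Then for the discipline (\ref{design}) and all $f\in\ell^2$,
\begin{equation}\label{coer}
\langle f,\mathcal Hf\rangle\ge\frac\beta{(1+\epsilon)^2}\sum_{(n,i)\ {\rm red}}g(n)f(n,i)^2 .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} By a \emph{string} we mean states $z_0,\dots,z_d$ on successive levels, joined by edges of weight one. The red states are partitioned into the strings $\{(n,i):J(n)=j\}$, with $i\le j$. For such a string $\gamma(z_0)=1/j$. If $j<m$ then $d=0$. If $j\ge m$, the sum of $g$ over the levels of $z_1,\dots,z_d$ is at most $\log[(j+1)/j]\le1/j$, and so $d\le d_*$. By (\ref{c1}), the level of $z_0$ contributes at most $\overline g\le\epsilon/j$. Writing $g(z)$ for $g$ at the level of $z$, we thus have
\begin{equation}\label{string}
\sum_{l=0}^dg(z_l)\le(1+\epsilon)\gamma(z_0),\qquad2\beta\overline g\,d^2\le\epsilon .
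\end{equation}
Let $\mathcal E=\sum_{l=1}^d[f(z_l)-f(z_{l-1})]^2$. By the Cauchy--Schwarz inequality, $f(z_l)^2\le(1+\epsilon)f(z_0)^2+(1+\epsilon^{-1})d\,\mathcal E$. Using (\ref{string}) and $d(d+1)\le2d^2$, we get
$$\beta\sum_{l=0}^dg(z_l)f(z_l)^2\le(1+\epsilon)^2\beta\gamma(z_0)f(z_0)^2+(1+\epsilon)\mathcal E .$$
We sum over the strings and compare with (\ref{form}). \hfill$\Box$

\medskip
We combine this with the exponential weight method of Davies \cite{DA}. Let $\hat n(z)=n$ for a red state $z=(n,i)$, and $\hat n(z)=L$ for every other state. Then $\hat n$ changes only along edges between red states. Let $\psi(s,n)$, $1\le n\le L$, be smooth in $s$. Let $\nabla_n$ be the larger of the differences $|\psi(s,n\pm1)-\psi(s,n)|$ that are defined. We put $f_s(z)=e^{\psi(s,\hat n(z))}u_s(z)$.

In the quadratic form of $e^\psi\mathcal He^{-\psi}$, the off-diagonal term of each edge is multiplied by the hyperbolic cosine of the increment of $\psi$. The edges at any state have total weight at most two. So (\ref{coer}) gives
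\begin{equation}\label{energy}
\begin{split}
\frac12\frac d{ds}\|f_s\|^2\le{}&\sum_z\partial_s\psi(s,\hat n(z))f_s(z)^2\\
&+\sqrt\rho\sum_{(n,i)\ {\rm red}}\left[2(\cosh\nabla_n-1)-\frac{\beta g(n)}{(1+\epsilon)^2}\right]f_s(n,i)^2 .
\end{split}
\end{equation}
Every state that is not red has level greater than $m$. Hence the condition
\begin{equation}\label{c2}
\psi(0,n)\le\tfrac12q_*\min(n,m),\qquad1\le n\le L,
\end{equation}
implies that $\|f_0\|^2\le\sum_nn\rho^{n/2-1}$, which depends only on $\rho$.

For the upper bound in (\ref{t22}) we take $\beta=1$, $\omega=(1-\epsilon)\pi/(2\sigma)$, and
$$m=\lceil t^{1/3}\log t\rceil,\qquad L=\lfloor(1-\epsilon)a_*\rfloor,\qquad g(n)=(1+\epsilon)^2\omega^2[(1+\epsilon)L^2-n^2].$$
Then $\Gamma\le(1-\epsilon)^3(1+\frac32\epsilon)\chi\le(1-\epsilon)\chi$. Both $\overline g$ and $\underline g$ are of order $(\chi/t)^{2/3}$. Thus $m\overline ge^\Gamma\to0$ and $\overline gd_*^2\to0$, and Lemma \ref{poinc} applies for large $t$. We use the weight
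$$\psi(s,n)=\tfrac12\omega n^2\Theta(s),\qquad\Theta(s)=\tan[\omega\sqrt\rho\,(t-2s)],\qquad0\le s\le t/2 .$$
Here $0\le\Theta\le\tan[(1-\epsilon)\pi/2]$. Since $\omega L\to0$ and $\omega L^2=O(\Omega)=o(m)$, (\ref{c2}) holds. We also have
$$\partial_s\psi=-\sqrt\rho\,\omega^2n^2(1+\Theta^2),\qquad2(\cosh\nabla_n-1)\le\omega^2n^2\Theta^2+o(\omega^2L^2).$$
It follows that, for large $t$, the total coefficient of $f_s(z)^2$ in (\ref{energy}) is at most $-\sqrt\rho\,\omega^2L^2$, whether or not $z$ is red. As $\psi(t/2,\cdot)=0$, we conclude that
$$G(t)=\|u_{t/2}\|^2\le Ce^{-\sigma\omega^2L^2}.$$
By (\ref{Om}), $\sigma\omega^2L^2\sim(1-\epsilon)^4\Omega$. With (\ref{G}), this completes the proof of (\ref{t22}).

For the upper bound in (\ref{t21}) we take $x$ large, then $t$ large, and use a constant profile:
$$g=(1+\epsilon)^3\frac xt,\qquad m=\left\lceil\frac{t(\log x)^3}{x^2}\right\rceil,\qquad L=\left\lfloor\frac{(1-\epsilon)\log x}g\right\rfloor .$$
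Now $mge^\Gamma=O(x^{-\epsilon}(\log x)^3)$ and $d_*\le x/(\log x)^3$. So for large $x$, Lemma \ref{poinc} applies to every $\beta$ with $\beta g\le(\log x)^3/x^2$. By (\ref{palm}) it suffices to bound $\PP_\Pi[S(t)<x]$. We write this as $P_1+P_2$, where $P_1$ comes from the paths with $\hat n(Z_s)<L$ for all $s\le t$. In both parts we use
$$1\{S(t)<x\}\le e^{x+\sqrt\rho\,\beta x}e^{-\alpha S(t)},$$
with different values of $\beta$.

For $P_1$ we take $\beta g=(\log x)^3/x^2$. Killing the chain when $\hat n=L$ restricts the form (\ref{form}) to functions supported on $\{\hat n<L\}$. By (\ref{coer}), the restricted operator is at least $\beta g/(1+\epsilon)^2=(1+\epsilon)\beta x/t$. Therefore
\begin{equation}\label{P1}
P_1\le e^{x-At-\epsilon\sqrt\rho\,\beta x}=\exp\left\{x-At-\frac{\epsilon\sqrt\rho}{(1+\epsilon)^3}\,\frac{t(\log x)^3}{x^2}\right\}.
\end{equation}

For $P_2$ we take
$$\psi=qn,\qquad q=\frac{\log x}{\sqrt\rho\,x},\qquad\beta g=2(1+\epsilon)^2(\cosh q-1).$$
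Since $qL=O(m/\log x)$, (\ref{c2}) holds for large $x$. Then (\ref{energy}) gives $\|e^{q\hat n}u_s\|\le C$ for all $s$. A path counted in $P_2$ either starts above level $m$, or jumps from a red state of level $L-1$ to a red state of level $L$. The paths of the first kind contribute to $\E_\Pi e^{-\alpha S(t)}$ at most
$$e^{-At}\,\PP_\Pi[N_0>m]^{1/2}\,\|u_t\|\le e^{-At}\sqrt{m+1}\,\rho^{m/2}\le te^{-At-2qL},$$
where the last step uses (\ref{c2}). For the second kind we bound the indicator by the number of such jumps. By reversibility the contribution is at most
$$\sqrt\rho\,e^{-At}\int_0^t\sum_{i,j}u_s(L-1,i)K_L(i,j)u_{t-s}(L,j)\,ds\le Cte^{-At-2qL}.$$
Here the sum is over red states, and we used $\|K_L\|\le1$, which follows from (\ref{sums}). For large $x$ we have $\beta x\le q^2t$. Also $2qL\ge2(1-4\epsilon)\sqrt\rho\,q^2t-O(1)$. Hence
\begin{equation}\label{P2}
P_2\le Ct\exp\left\{x-At-(1-8\epsilon)\frac{t(\log x)^2}{\sqrt\rho\,x^2}\right\}.
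\end{equation}
For large $x$ the bound (\ref{P1}) is smaller than (\ref{P2}), and (\ref{t21}) is proved.

Finally we consider case 3. For either construction we choose deadlines $t_1<t_2<\cdots$ recursively, with parameters satisfying $m_j>L_{j-1}$, where $L_0=0$. We let $\gamma$ use the rows of the $j$th design on the levels $L_{j-1}<n\le L_j$. Since rows above $L_j$ were arbitrary, the only change in the estimate at $t_j$ is in the rows $n\le L_{j-1}$. All states on these levels are red for the $j$th design. So it is enough to partition them into strings satisfying (\ref{string}), for then (\ref{coer}) and all that follows it remain valid.

On the levels belonging to an earlier stage we use the red strings of that stage, together with the following strings of its blue states. A red level above that stage's $m$ is always preceded by a blue level. So each blue state on a red level is joined by an edge of weight one to a blue state just below it, at which $\gamma>0$. These pairs are disjoint, and the remaining blue states are taken as strings with $d=0$.

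There are finitely many of these strings, and each has $\gamma(z_0)\ge1/L_{j-1}$. As $t_j\to\infty$ we have $\overline g\to0$, which gives the first condition in (\ref{string}). For (\ref{t22}) it also gives the second, since $\beta=1$, and we may let $\epsilon=\epsilon_j\to0$. For (\ref{t21}) the second condition holds because $d\le x/(\log x)^3$ at every stage. This completes the proof of Theorem \ref{th2}.

\section{Discussion}

To summarize, the constants $r_*(x)$ and $B$, which were found from exact solutions of one model, are extremal over all symmetric $M/M/1$ queues, in the sense of Theorem \ref{th1}. Both theorems reflect the bound (\ref{budget}). As the queue grows from $k$ to $n$, the mean service rates given to a customer who was already present add up to at most $\log(n/k)$. PS spreads this allowance evenly over the scales of the queue length. The discipline (\ref{design}) saves the allowance of many scales and spends it on the one that matters for the given deadline. This accounts for the logarithms in Theorem \ref{th2}.

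One consequence is that there is no least variable symmetric discipline. Although all the $\V_\gamma$ have the same mean, none is smallest in the convex order. Indeed, (\ref{G}) gives $\E(\V-t)^+\le\Pr[\V>t]/A$ for every discipline. A smallest $\V_\gamma$ would therefore satisfy
$$\Pr[\V_\gamma>t+1]\le\E(\V_\gamma-t)^+\le P^\sharp(t)/A$$
for all $t$. By (\ref{t22}) we would have $B_\gamma(t)\to\infty$, contrary to (\ref{t13}). The same argument, with (\ref{stop}), (\ref{t21}) and (\ref{t11}), applies to $\V_\gamma(x)$ for each sufficiently large $x$.

Our estimates are logarithmic, and they do not address the factor $t^{-5/6}$ in (\ref{flatto}). We have not decided whether $r_*(x)$ can be improved at a prescribed deadline when $x$ is small, or whether the constant $y/x$ in (\ref{t12}) is best possible. The proofs also use the reversibility of $(N_t,I_t)$, which relies on exponential service. The corresponding questions for symmetric $M/G/1$ queues remain open.

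\end{document}
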